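# Layer Separation with Imaginary Auxiliary Weights: No Spurious Local Minima for Sine PINNs of Width $O(\sqrt N+d)$ on Generic Collocation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer separation adds auxiliary variables to a physics-informed neural network (PINN) in order to avoid bad local minima at moderate width. We first show that consistent auxiliary variables of the usual kind cannot guarantee this. For certain high-dimensional Poisson problems with $N$ collocation points, every such model of a three-layer sine network has a spurious valley, although the width is proportional to $N$.

We then introduce one further auxiliary matrix, the imaginary part of the second weight matrix, and keep it in the approximate solution. Separating the output layer with a self-adaptive weight gives a loss with consistency constant $2$. Consider a second-order linear elliptic, parabolic or hyperbolic equation on a ball, with a positive analytic scalar coefficient and $d$ independent variables, and let the width be at least $\sqrt{2N}+48d+72$. For almost every choice of collocation points and for every right-hand side, every local minimizer of this loss has zero loss, with all layers trained. For fixed $d$, the width is within a factor $2+o(1)$ of what is needed merely to fit all data. For almost every choice of the lower layers, we also treat arbitrary distinct points, deeper networks, the tanh activation and a class of nonlinear equations. The main tool is an open mapping theorem for networks, which we derive from the method of the Ax–Schanuel theorem.

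## 1. Introduction

Neural networks are now a standard ansatz for partial differential equations (PDEs) whose dimension is too high for a mesh. In the PINN model [1], a network of width $M$ is trained by minimizing the mean square of the PDE residual at $N$ collocation points. This loss is not convex. Gradient descent is known to minimize it when the network is very wide [2], but computations are usually done with $M$ far below $N$.

One response is to introduce auxiliary variables for the hidden layers and to enforce the relations between them by penalties [3, 4]. Liu, Gu and Ng [5] added self-adaptive weights, which make the penalized loss consistent with the original one. In [6], Liu and Gu extended this layer separation (LySep) model to second-order PDEs. They reported large gains in accuracy for three-layer sine networks with $N=1000$ or $2000$ and $M\le150$. Their theorems compare the values of the two losses. They leave open the question that motivates the model: can auxiliary variables remove the bad local minima when $M\ll N$?

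The known landscape results do not answer it. For real networks with general smooth activations, the positive results use a layer with about $N$ neurons [7, 8, 9], and spurious local minima can exist at every width [10]. With fewer neurons, there are results for quadratic activations [11] and for differentiable local minima of randomly perturbed leaky ReLU networks [12]. The global convergence theorem of [13] for an auxiliary variable method assumes $N\le d$. Bad minima can be removed by adding a special regularized neuron [14], but such constructions can leave them at infinity [15]. Width of order $\sqrt N$ is known to suffice for interpolation [16].

Complex weights were proposed as a way out of local minima in [17]. X. Liu [18] proved that shallow complex quadratic networks have no spurious local minima, and conjectured the same for deeper networks and other analytic activations. Wu et al. [19] studied the real part of a shallow network with complex weights, which is the construction we use. They proved that all its local minima are global when the samples are linearly independent, so that $N\le d+1$.

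In this work, we prove the following.

1. Auxiliary variables that are discarded after training cannot remove bad minima in general. For three-layer sine networks and suitable high-dimensional data, spurious valleys survive at width proportional to $N$, whatever the number of variables and the consistency constant (Theorem 2.1).
2. If the last hidden weight matrix is given an imaginary part, width $\sqrt{2N}+O(d)$ suffices. For an analytic coefficient and almost all collocation points, a spurious local minimizer of a three-layer sine network must have a degenerate first layer, in an explicit sense (Theorem 2.3). Theorems 2.2 and 3.2 cover arbitrary distinct points and nonlinear equations, for almost all lower layers.
3. Separating the output layer with a self-adaptive weight removes the degenerate case as well. Under the same assumptions, the resulting loss has no spurious local minimizer at all (Theorem 2.4).

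The positive results follow from a stronger fact: the map from the complex weight matrix to the residuals is open, including at the points where its Jacobian is singular (Theorem A.1). Openness has been used to study local minima in [20, 21]. We establish it by bounding the dimension of the fibers. As in layer separation, the proof treats the activations at the collocation points as independent variables, and a lemma of Ax [22] controls the relations between them.

Our results concern the training loss and its local minimizers. We do not prove that a particular algorithm converges, and we do not bound the error away from the collocation points.

The rest of the paper is arranged as follows. Section 2 treats elliptic equations, and Section 3 treats time-dependent and nonlinear equations. Section 4 concludes. The proofs are in the appendices.

## 2. Elliptic Partial Differential Equations

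Let $\Omega$ be the open unit ball in $\mathbb R^d$, and let $c\in C^1(\overline\Omega)$ be positive. As in [6], we consider
$$\nabla\cdot(c\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$

### 2.1. Fully Connected Neural Network

We write a network of depth $L\ge2$ and width $M$ as
$$\phi(x;\theta)=W_L\,\sigma\big(W_{L-1}h(x)+b_{L-1}\big)+b_L .$$
Here $\sigma$ is $\sin$ or $\tanh$, and $h$ is the output of the first $L-2$ layers, which we call the *lower layers*. Thus $h(x)=x$ if $L=2$, and $h(x)=\sigma(W_1x+b_1)$ if $L=3$. All the parameters $\theta=\{W_l,b_l\}$ are real.

### 2.2. PINN Model for the Elliptic Equations

Put $\eta(x)=|x|^2-1$. The ansatz $\eta\phi$ satisfies the boundary condition, and we define
$$\mathcal L\phi=\nabla\cdot\big(c\nabla(\eta\phi)\big).$$
For distinct points $X=(x_1,\dots,x_N)\in\Omega^N$ and values $Y=(y_1,\dots,y_N)$ with $y_n=f(x_n)$, the PINN loss is
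$$\mathcal J(\theta)=\frac1N\sum_{n=1}^N\big|\mathcal L\phi(x_n;\theta)-y_n\big|^2. \tag{2.2}$$

### 2.3. A Limitation of Consistent Auxiliary Variables

Let $a$ range over an arbitrary topological space. We call a function $\mathcal J_{\rm S}(\theta,a)$ a *$C$-consistent model* of $\mathcal J$ if

- $\mathcal J(\theta)\le C\mathcal J_{\rm S}(\theta,a)$ for all $\theta$ and $a$;
- for every $\theta$ there is an $a$ with $\mathcal J_{\rm S}(\theta,a)\le\mathcal J(\theta)$.

By [6, Theorems 2.1 and 2.2], the LySep loss with $\sigma=\sin$ is such a model, with $C=28(d+1)$. Following [8], a *spurious valley* is a connected component of a sublevel set on which the infimum of the loss exceeds its global infimum.

**Theorem 2.1.** *There are absolute constants $C_0$ and $d_0$ with the following property. Let $d\ge d_0$, $c\equiv1$, $L=3$, $\sigma=\sin$, $M=50d$ and $N=C_0d$. For every $C\ge1$ there is a nonempty open set of data $(X,Y)$ for which $\min\mathcal J=0$ and every $C$-consistent model has a spurious valley. If $C\ge28(d+1)$, the LySep loss of [6] has a local minimizer with positive loss for these data.*

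The proof is in Appendix C. These networks have on the order of $N^2$ parameters, so the obstruction is not a lack of capacity.

### 2.4. Imaginary Auxiliary Weights

Theorem 2.1 applies whenever the auxiliary variables are dropped from the final solution. We therefore introduce one that is kept. Let $V$ be a real matrix of the same size as $W_{L-1}$, and set
$$\widetilde\phi(x;\theta,V)=W_L\operatorname{Re}\sigma\big((W_{L-1}+\mathrm iV)h(x)+b_{L-1}\big)+b_L. \tag{2.3}$$
This is a real function, and it equals $\phi$ when $V=0$. For the three-layer sine network,
$$\widetilde\phi=W_3\big[\sin(W_2h+b_2)*\cosh(Vh)\big]+b_3,$$
where $*$ is the entrywise product. The approximate solution is $\eta\widetilde\phi$, and $\widetilde{\mathcal J}(\theta,V)$ denotes the loss (2.2) with $\widetilde\phi$ in place of $\phi$. For $\tanh$, we exclude the parameters that place a pole at a collocation point.

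We call the lower layers *benign for $X$* if the following holds for every $Y\in\mathbb R^N$: as a function of $(W_{L-1},V,b_{L-1},W_L,b_L)$, the loss $\widetilde{\mathcal J}$ attains the value zero, and it vanishes at each of its local minimizers. In particular, a local minimizer with respect to all the variables has zero loss if its lower layers are benign.

**Theorem 2.2.** *Let $L\ge3$ and $M\ge\sqrt{2N}+24$, and assume $M\ge d$ if $L>3$. For any distinct points $X$, almost all lower layers are benign for $X$.*

The exceptional set does not depend on $Y$, but training could still lead the lower layers into it. The next theorem locates this set. For $L=3$, let $w_1,\dots,w_M$ be the rows of $W_1$. Let $\delta=\delta(W_1,b_1)$ be the smallest distance between two of the $2M$ vectors $\pm w_k$, or between two of the $2N$ vectors $\pm h(x_n)$.

**Theorem 2.3.** *Suppose that $c$ is real analytic in $\Omega$. The following statements hold for almost every $X\in\Omega^N$.*

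*(a) If $L=2$ and $d(M-24)\ge2N$, then for every $Y$ the loss $\widetilde{\mathcal J}$ attains zero and vanishes at every local minimizer.*

*(b) If $L=3$, $\sigma=\sin$ and*
$$M\ge\sqrt{2N}+48d+72, \tag{2.4}$$
*then every first layer with $\delta>0$ is benign for $X$.*

### 2.5. Layer Separation with Auxiliary Variables

It remains to remove the first layers with $\delta=0$. Let $L=3$ and $\sigma=\sin$. Let $F\in\mathbb R^{M\times N}$ have the entries
$$F_{jn}=\mathcal L\Big[\operatorname{Re}\sin\big((W_2+\mathrm iV)h+b_2\big)_j\Big](x_n),$$
and let $K$ be the row vector with entries $(\mathcal L1)(x_n)$. Then $N\widetilde{\mathcal J}=\|W_3F+b_3K-Y\|^2$. We represent $F$ by an auxiliary variable $E\in\mathbb R^{M\times N}$ and define
$$\widetilde{\mathcal J}_{\rm S}(\theta,V,E)=\frac1N\Big[\|W_3E+b_3K-Y\|^2+\omega\,\|W_3\|^2\,\|E-F\|_{\rm F}^2\Big],\qquad \omega=2-\min\{1,\delta^{1/3}\}. \tag{2.5}$$
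The factor $\|W_3\|^2$ is the self-adaptive weight of [5, 6]. The new factor $\omega\in[1,2]$ depends only on the first layer. The loss is a convex quadratic function of each of $W_3$, $b_3$ and $E$, so these variables can be updated in closed form.

**Theorem 2.4.** *We have $\widetilde{\mathcal J}\le2\widetilde{\mathcal J}_{\rm S}$, and $\widetilde{\mathcal J}_{\rm S}=\widetilde{\mathcal J}$ when $E=F$. Suppose that $c$ is real analytic in $\Omega$ and that (2.4) holds. Then, for almost every $X\in\Omega^N$ and every $Y\in\mathbb R^N$, the loss $\widetilde{\mathcal J}_{\rm S}$ attains zero, and every local minimizer $(\theta,V,E)$ satisfies*
$$\widetilde{\mathcal J}_{\rm S}=\widetilde{\mathcal J}=0.$$

Theorems 2.2–2.4 are proved in Appendix B. For large $d$, the sizes in Theorem 2.1 satisfy (2.4). Theorem 2.4 then applies to almost all the data of that theorem, on which every $C$-consistent model of $\mathcal J$ fails.

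The order of the width cannot be improved. The three-layer network (2.3) has $2M^2+(d+3)M+1$ real parameters. By Sard's theorem, this number must be at least $N$ if every $Y$ is to be fitted. For fixed $d$, this forces $M\ge(1-o(1))\sqrt{N/2}$.

The proofs also apply when $\mathcal L$ is the identity. Hence Theorems 2.2–2.4 hold for least squares regression, where they give results of the kind conjectured in [18].

## 3. Time-dependent and Nonlinear Partial Differential Equations

### 3.1. Parabolic and Hyperbolic Equations

We consider $\partial_t^su=\nabla\cdot(c\nabla u)+f$ in $(0,T)\times\Omega$, with zero initial and boundary data. The equation is parabolic for $s=1$ and hyperbolic for $s=2$. As in [6], the network has the input $(t,x)$ and the ansatz is $t^s\eta\phi$. The operator becomes
$$\mathcal L\phi=\partial_t^s(t^s\eta\phi)-t^s\,\nabla\cdot\big(c\nabla(\eta\phi)\big). \tag{3.1}$$

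**Theorem 3.1.** *Theorems 2.2–2.4 hold for both operators (3.1), with collocation points in $(0,T)\times\Omega$ and with $d+1$ in place of $d$ in the conditions on $M$.*

### 3.2. Nonlinear Equations

Let $x_1,\dots,x_N$ be any distinct points of $\mathbb R^d$; one coordinate may be time. At each $x_n$, take at most $q$ linearly independent real differential functionals of order at most two, and let $\xi_n$ be the vector of their values on $\widetilde\phi$. We consider the loss
$$\frac1N\sum_{n=1}^N\rho_n(\xi_n)^2, \tag{3.2}$$
where each $\rho_n$ is a $C^1$ function whose gradient vanishes nowhere. For example, $\Delta u+g(u)=f$ has $q=2$, and the viscous Burgers equation has $q=3$. Some of the terms may be boundary conditions.

**Theorem 3.2.** *Let $L\ge3$ and $M\ge q(\sqrt{2N}+24)$, and assume $M\ge d$ if $L>3$. There is a null set of lower layers, independent of the functions $\rho_n$, outside which every local minimizer of (3.2) with respect to $(W_{L-1},V,b_{L-1},W_L,b_L)$ has zero loss.*

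## 4. Conclusion

Consistent auxiliary variables of the usual kind cannot, in general, rid a three-layer sine PINN of bad minima, even at width proportional to $N$. One imaginary weight matrix and one self-adaptive penalty do so at width $\sqrt{2N}+O(d)$. This holds for the three linear model equations with an analytic coefficient, for almost all collocation points and for all right-hand sides.

Three questions remain. The model (2.5) separates only the output layer, and we do not know whether the conclusion survives when all layers and derivatives are separated as in [6]. Our theorems do not exclude descent paths along which the weights diverge. Finally, a quantitative form of Theorem A.1 would be a first step toward convergence rates at this width.

## Appendix A. An open mapping theorem

### A.1. Statement

Let $x_1,\dots,x_N$ be distinct. Let $\Lambda_n$ be the complex span of at most $q$ real differential functionals of order at most two at $x_n$. Put $\Lambda=\bigoplus_n\Lambda_n$ and $P=\dim\Lambda\le qN$. The *support* of $\ell=\sum_n\ell_n\in\Lambda$ is the set of $n$ with $\ell_n\ne0$. For $\ell_n\in\Lambda_n$, we write $\ell_n^\circ$ for $\ell_n$ with its zeroth-order term removed.

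Let $h$ be a smooth map into $\mathbb R^{m_0}$, and put $h_n=h(x_n)$. For $b\in\mathbb R$ and $v\in\mathbb C^{m_0}$, define
$$G_{\ell,b}(v)=\ell\big[\sigma(b+v\cdot h)\big].$$
With $a_n=b+v\cdot h_n$, the chain rule gives
$$G_{\ell_n,b}(v)=\kappa_n\sigma(a_n)+(g_n\cdot v)\,\sigma'(a_n)+Q_n(v)\,\sigma''(a_n), \tag{A.1}$$
where $\kappa_n=\ell_n[1]$, $g_n=\ell_n^\circ[h]$, and $Q_n$ is a quadratic form that depends linearly on $\ell_n^\circ$.

For integers $1\le m\le m_0$ and $D\ge1$, we use the following hypotheses. In (H1) and (H2), $U$ is any subspace of $\mathbb C^{m_0}$ of dimension $k<m$.

- **(H0)** The $2N$ vectors $\pm h_n$ are distinct, and $(\kappa_n,g_n)\ne0$ for every nonzero $\ell_n\in\Lambda_n$.
- **(H1)** The lattice $\{r\in\mathbb Z^N:\sum_nr_nh_n\in U\}$ has rank at most $D(k+1)-1$.
- **(H2)** At most $D(k+1)-1$ indices $n$ admit an $\ell_n\in\Lambda_n$ with $\ell_n^\circ\ne0$ and $\ell_n^\circ[h]\in U$.

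**Theorem A.1.** *Assume (H0)–(H2) and*
$$m\big(M-24q(2D-1)\big)\ge2qN. \tag{A.2}$$
*Then, for any real $b_1,\dots,b_M$ and any nonzero $\lambda_1,\dots,\lambda_M$, the holomorphic map*
$$\Phi(v_1,\dots,v_M)=\Big(\ell\mapsto\sum_{j=1}^M\lambda_jG_{\ell,b_j}(v_j)\Big)\in\Lambda^*\cong\mathbb C^P$$
*is open on its domain.*

By Remmert's open mapping theorem [23, Chapter V], a holomorphic map into $\mathbb C^P$ is open if all its fibers have codimension at least $P$. We bound this codimension through the critical sets of linear combinations of the equations, an idea that goes back to Birch [24] in the case of polynomials.

**Lemma A.2.** *Under (H0), $G_{\ell,b}$ is not constant if $\ell\ne0$.*

*Proof.* For $\sigma=\sin$, the function (A.1) is a combination of $e^{\pm\mathrm iv\cdot h_n}$. The coefficients are nonzero multiples of $\kappa_n\pm\mathrm ig_n\cdot v-Q_n(v)$, and these polynomials are nonzero on the support of $\ell$. The frequencies $0,\pm h_n$ are distinct, so the corresponding exponentials are linearly independent over the polynomials.

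For $\sigma=\tanh$, choose $n$ in the support with $|h_n|$ largest, and let $\Pi$ be the hyperplane $a_n=\mathrm i\pi/2$. If another term had a pole along $\Pi$, we would have $h_{n'}=th_n$ with $|t|<1$, and $t(\mathrm i\pi/2-b)=\mathrm i\pi(l+\frac12)-b$ for an integer $l$. Comparing moduli shows that this is impossible. So if $G_{\ell,b}$ is constant, the $n$-th term has no pole along $\Pi$. A homogeneous polynomial that vanishes on $\Pi$ is zero, because $0\notin\Pi$. The poles of orders $3$, $2$ and $1$ then give in turn $Q_n=0$, $g_n=0$ and $\kappa_n=0$, which contradicts (H0). $\square$

### A.2. Differentials on a fiber

Let $Z$ be an irreducible component of a fiber of $\Phi$, of dimension $p$. Parametrize a smooth open piece of $Z$ by a polydisc. Let $\mathbb F$ be the field of fractions of the holomorphic functions on this polydisc, and let $\mathcal D_0$ be the $\mathbb F$-span of the $p$ coordinate derivations. We regard each $v_j$ as an element of $\mathbb F^{m_0}$.

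For an $\mathbb F$-subspace $\mathcal D\subset\mathcal D_0$, let $\mathbb B\subset\mathbb F$ be the subfield annihilated by $\mathcal D$. Let $\Omega_{\mathbb F/\mathbb B}$ be the space of Kähler differentials. Its $\mathbb F$-linear functionals are the derivations of $\mathbb F$ that vanish on $\mathbb B$. We use two standard facts [25, Propositions 2 and 4].

- **(F1)** For each $\partial\in\mathcal D$ there is an additive map $L_\partial$ on $\Omega_{\mathbb F/\mathbb B}$ with $L_\partial(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$.
- **(F2)** Let $\gamma_l\in\mathbb B$ be linearly independent over $\mathbb Q$, and let $u_l\in\mathbb F\setminus\{0\}$ and $w\in\mathbb F$. If $\sum_l\gamma_l\,\mathrm du_l/u_l=\mathrm dw$, then each $u_l$ is algebraic over $\mathbb B$.

In the rest of this subsection we fix one neuron and drop the indices $j$ and $b$. Put $z_n=e^{\iota a_n}$, where $\iota=\mathrm i$ for $\sin$ and $\iota=2$ for $\tanh$, and define
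$$\chi_n=\frac{\mathrm dz_n}{\iota z_n}-h_n\cdot\mathrm dv\in\Omega_{\mathbb F/\mathbb B}.$$
Every $\partial\in\mathcal D$ annihilates $\chi_n$. Each $\sigma^{(r)}(a_n)$ is a rational function of $z_n$, so
$$\mathrm d\,\sigma^{(r)}(a_n)=\sigma^{(r+1)}(a_n)\,(h_n\cdot\mathrm dv+\chi_n). \tag{A.3}$$
For $S\subset\{1,\dots,N\}$, set
$$\Xi(S)=\operatorname{span}_{\mathbb F}\{\chi_n:n\in S\},\qquad \mathcal N(S)=\{u\in\mathbb F^{m_0}:u\cdot\mathrm dv\in\Xi(S)\}.$$
Then $u\cdot\partial v=0$ for all $u\in\mathcal N(S)$ and $\partial\in\mathcal D$. Finally, set
$$U=\{u\in\mathbb C^{m_0}:u\cdot v\in\mathbb B\},\qquad R=\Big\{r\in\mathbb Z^N:\sum_nr_nh_n\in U\Big\}.$$

The next lemma is the central step of Ax's argument [22]. We include its proof in the form that we need.

**Lemma A.3.** *If $\tau\in\mathbb F^N$ and $\sum_n\tau_n\chi_n=0$, then $\tau\in\operatorname{span}_{\mathbb F}R$.*

*Proof.* For $\partial\in\mathcal D$, we have $L_\partial\chi_n=\mathrm d\big(\partial z_n/(\iota z_n)-h_n\cdot\partial v\big)=0$. Hence the space of relations $\tau$ is stable under $\partial$, applied entrywise. The derivative of a vector of its reduced echelon basis is a relation that vanishes at every pivot, so it is zero. This basis therefore lies in $\mathbb B^N$.

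Write a basis vector as $\tau=\sum_l\gamma_lr^{(l)}$, with $r^{(l)}\in\mathbb Z^N$ and with $\gamma_l\in\mathbb B$ linearly independent over $\mathbb Q$. With $u_l=\prod_nz_n^{r_n^{(l)}}$, the relation reads
$$\sum_l\gamma_l\,\frac{\mathrm du_l}{u_l}=\mathrm d\Big(\iota\sum_n\tau_nh_n\cdot v\Big).$$
By (F2), each $u_l$ is algebraic over $\mathbb B$, and so it is annihilated by $\mathcal D$. Since $\partial u_l/u_l=\iota\,\partial\big(\sum_nr^{(l)}_nh_n\cdot v\big)$, we obtain $r^{(l)}\in R$. $\square$

We extend $G_\ell(v)$ and its partial derivatives in $v$ linearly to $\ell\in\Lambda\otimes\mathbb F$. The following lemma shows that a critical combination of many collocation equations imposes many constraints on the neuron.

**Lemma A.4.** *Let $\ell\in\Lambda\otimes\mathbb B$ be nonzero, and suppose that $\nabla G_\ell(v)\in\mathcal N(S)$. Put $S'=S\cup\operatorname{supp}\ell$ and $\nu=\dim\mathcal N(S')$. Then either $\nu\ge m$ or*
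$$|S'\setminus S|\le3(2D-1)\nu .$$

*Proof.* With the notation of (A.1), put
$$T_n^{(r)}=\kappa_n\sigma^{(r)}(a_n)+(g_n\cdot v)\sigma^{(r+1)}(a_n)+Q_n(v)\sigma^{(r+2)}(a_n).$$
Let $\mathcal V$ be the $\mathbb F$-span of the entries of $\mathrm dv$. The coefficients of $\ell$ lie in $\mathbb B$, so (A.3) gives
$$\mathrm dT_n^{(r)}\in T_n^{(r+1)}\chi_n+\mathcal V,\qquad \mathrm d\big(G_\ell(v)\big)=\nabla G_\ell(v)\cdot\mathrm dv+\sum_nT_n^{(1)}\chi_n. \tag{A.4}$$
The last expression lies in $\Xi(S')$, which $\mathcal D$ annihilates. Hence $G_\ell(v)\in\mathbb B$, and this expression is zero.

*Step 1: $\nu\ge1$.* Suppose that $\nu=0$. Then the entries of $\mathrm dv$ are independent modulo $\Xi(S')$. So there are derivations of $\mathbb F$, vanishing on $\mathbb B$, that are dual to these entries and annihilate $\Xi(S')$. By (A.3), they act on $G_\ell(v)$ and on its partial derivatives as the usual partial derivatives. Since $G_\ell(v)\in\mathbb B$, all partial derivatives of $G_\ell$ of positive order vanish at $v$. Evaluating at a point of the polydisc where $\ell$ is holomorphic and nonzero contradicts Lemma A.2.

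Assume from now on that $\nu<m$. Put $k=\dim U$ and $\varrho=\operatorname{rank}R$. Since $u\cdot\mathrm dv=0$ for $u\in U$, we have $k\le\nu$ and $\dim\mathcal V\le m_0-k$. By (H1), $\varrho\le D(k+1)-1$.

*Step 2: few of the $T_n^{(1)}$ are independent.* The vanishing of the last expression in (A.4) gives a relation $\sum_n\tau_n\chi_n=0$ with $\tau_n=T_n^{(1)}$ for $n\in S'\setminus S$. By Lemma A.3, these elements span a $\mathbb Q$-vector space of dimension at most $\varrho$. Choose a basis among them, indexed by $I\subset S'\setminus S$, and put $\mathcal E=\mathcal V+\Xi(I)$. By (A.4),
$$\dim\mathcal E\le m_0-k+\varrho,\qquad \mathrm dT_n^{(1)}\in\mathcal E\quad\text{for all }n\in S'\setminus S .$$
Let $S_1$ be the set of $n\in S'\setminus S$ with $T_n^{(r)}\ne0$ for some $r\ge2$. Let $S_0$ be the rest of $S'\setminus S$.

*Step 3: the size of $S_1$.* For $n\in S_1$, take the least such $r$. Then $T_n^{(r-1)}$ is either $T_n^{(1)}$ or zero, so its differential lies in $\mathcal E$. By (A.4), $\chi_n\in\mathcal E$. Thus $\mathcal V+\Xi(S_1)\subset\mathcal E$. Lemma A.3 gives $\dim\Xi(S_1)\ge|S_1|-\varrho$. Since $\mathcal N(S_1)\subset\mathcal N(S')$,
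$$m_0-\nu\le\dim\frac{\mathcal V+\Xi(S_1)}{\Xi(S_1)}\le m_0-k+2\varrho-|S_1| .$$
Hence $|S_1|\le\nu-k+2\varrho\le2\big(D(\nu+1)-1\big)$.

*Step 4: the size of $S_0$.* Let $n\in S_0$. At each point of the polydisc where $\ell$ is holomorphic, the function
$$y\mapsto\kappa_n\sigma(y)+(g_n\cdot v)\sigma'(y)+Q_n(v)\sigma''(y)$$
has vanishing derivatives of all orders $r\ge2$ at $y=a_n$, so it is affine. Its even part is $(g_n\cdot v)\sigma'$, and therefore $g_n\cdot v=0$. Also $\ell_n^\circ\ne0$, since otherwise $\kappa_n\sigma$ would be affine and $\ell_n$ would vanish.

Differentiating $g_n\cdot v=0$ gives $g_n\in\mathcal N(S')$. So the vectors $g_n$ with $n\in S_0$ span a space of dimension at most $\nu$. Evaluating at a general point of the polydisc and applying (H2) gives $|S_0|\le D(\nu+1)-1$.

Altogether, $|S'\setminus S|\le3\big(D(\nu+1)-1\big)\le3(2D-1)\nu$, where the last inequality uses Step 1. $\square$

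### A.3. The proof of Theorem A.1

We must show that $\operatorname{codim}Z=Mm_0-p\ge P$. For a pair $(\mathcal D,S)$, let $\mathcal N_j(S)$ be the space defined above for the $j$-th neuron, and put
$$s=p-\dim\mathcal D,\qquad\nu_j=\dim\mathcal N_j(S),\qquad\mathcal K=\{\ell\in\Lambda\otimes\mathbb F:\nabla G_{\ell,b_j}(v_j)\in\mathcal N_j(S)\text{ for all }j\}.$$
The map $\partial\mapsto(\partial v_1,\dots,\partial v_M)$ embeds $\mathcal D$ in $\mathbb F^{Mm_0}$. Its image is annihilated by $\bigoplus_j\mathcal N_j(S)$. Since $\Phi$ is constant on $Z$, the image is also annihilated by the covectors $\big(\lambda_j\nabla G_{\ell,b_j}(v_j)\big)_j$ for all $\ell\in\Lambda\otimes\mathbb F$. Because the $\lambda_j$ are nonzero, these two families together span a space of dimension $\sum_j\nu_j+P-\dim\mathcal K$. Hence
$$\operatorname{codim}Z\ge\sum_j\nu_j+P-\dim\mathcal K-s. \tag{A.5}$$

Let $\Gamma=6(2D-1)$, so that (A.2) gives $M\ge4q\Gamma$. Call $(\mathcal D,S)$ *admissible* if
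$$s\le2q|S|\qquad\text{and}\qquad\nu_j\ge\min\{m,|S|/\Gamma\}\ \text{ for all }j .$$
The pair $(\mathcal D_0,\emptyset)$ is admissible. Among the admissible pairs with $|S|<\Gamma m$, choose one with $|S|$ largest. Choose $\ell\in\mathcal K$ whose support contains the support of every element of $\mathcal K$, and put $S'=S\cup\operatorname{supp}\ell$. Then $\dim\mathcal K\le q|S'|$.

If $|S'|\le2|S|$, then (A.5) gives
$$\operatorname{codim}Z\ge M|S|/\Gamma+P-4q|S|\ge P .$$

Suppose instead that $|S'|>2|S|$. Let $\mathcal D'\subset\mathcal D$ consist of the derivations that annihilate the coefficients of $\ell$, and mark the quantities belonging to $(\mathcal D',S')$ with a prime. Then
$$s'\le s+q|S'|\le2q|S'| .$$
We have $\ell\in\Lambda\otimes\mathbb B'$, and the natural map $\Omega_{\mathbb F/\mathbb B}\to\Omega_{\mathbb F/\mathbb B'}$ preserves the relations that define $\mathcal K$. So Lemma A.4, with $\mathcal D'$ in place of $\mathcal D$, applies to every neuron. Since $|S'\setminus S|\ge|S'|/2$, it shows that $(\mathcal D',S')$ is admissible.

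By the choice of $S$, we must have $|S'|\ge\Gamma m$. Hence $\nu_j'\ge m$ for all $j$. Also $s'\le2q\Gamma m+qN$ and $\dim\mathcal K'\le P$. Now (A.5) and (A.2) give
$$\operatorname{codim}Z\ge Mm-2q\Gamma m-qN\ge qN\ge P.\qquad\square$$

## Appendix B. The proofs of Theorems 2.2–2.4, 3.1 and 3.2

### B.1. From openness to local minimizers

The loss $\widetilde{\mathcal J}$ is the case $q=1$, $\rho_n(\xi)=\xi-y_n$ of (3.2). We take $\Lambda_n$ to be the span of the functionals at $x_n$. We write $v_j$ for the rows of $W_{L-1}+\mathrm iV$, and $\lambda_j$ for the entries of $W_L$.

**Lemma B.1.** *Fix lower layers that satisfy (H0)–(H2) and (A.2). Then $(\xi_1,\dots,\xi_N)$ takes every real value, and (3.2) vanishes at every local minimizer with respect to the remaining variables.*

*Proof.* Take zero biases and $\lambda_j=1$. Then $\Phi(0)=0$, so by Theorem A.1 the image of $\operatorname{Re}\Phi$ contains a neighborhood of zero. Scaling $W_L$ proves the first claim.

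For the second claim, it suffices to show that $\rho_n\nabla\rho_n=0$ at $\xi_n$ for all $n$. If every $\lambda_j$ is nonzero, then $\operatorname{Re}\Phi$ is open. So $(\xi_n)$ is a local minimizer of $\sum_n\rho_n^2$, and the claim follows.

If some $\lambda_j=0$, then a small change of $v_j$ leaves all the $\xi_n$ unchanged and gives another local minimizer. The derivative of the loss with respect to $\lambda_j$ is $\frac2N\operatorname{Re}G_{\ell,b}(v_j)$. Here $b$ is the bias of this neuron, and $\ell_n$ has the coefficient vector $\rho_n(\xi_n)\nabla\rho_n(\xi_n)$. This derivative vanishes on an open set of $v_j$, so $G_{\ell,b}$ is constant. Lemma A.2 gives $\ell=0$. $\square$

### B.2. The proof of Theorems 2.2 and 3.2

The entries of $h$ are $\sigma(w_k\cdot H+\beta_k)$, $k=1,\dots,M$, where $H$ is the output of the first $L-3$ layers. For almost all weights, $H$ separates the points $x_n$ and has an injective differential at each of them. This is trivial for $L=3$. For $L>3$, the property fails only on an analytic set, and it holds when each layer acts by $y\mapsto\sigma(\varepsilon y)$ on the first $d$ coordinates, with $\varepsilon$ small. Fix such an $H$.

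Let $\ell$ be a nonzero sum of real differential functionals at the points $x_n$. Then $\psi\mapsto\ell[\psi\circ H]$ is a nonzero functional with finite support, so it does not annihilate all polynomials. Hence $\ell[(w\cdot H)^r]\ne0$ for some $w$ and $r$. Since
$$\frac{d^r}{dt^r}\Big|_{t=0}\ell\big[\sigma(tw\cdot H+\beta)\big]=\sigma^{(r)}(\beta)\,\ell\big[(w\cdot H)^r\big],$$
the analytic function $(w,\beta)\mapsto\ell[\sigma(w\cdot H+\beta)]$ is not identically zero.

Linearly independent functionals therefore give linearly independent analytic functions. If there are at most $M$ of them, the vectors $\ell[h]\in\mathbb R^M$ are linearly independent for almost all $(w_k,\beta_k)_{k\le M}$.

Put $m=\lfloor M/q\rfloor$. We apply the last statement to the following countably many families:

- every independent family of at most $m$ integer combinations of the point evaluations;
- a real basis of $\bigoplus_{n\in S}\{\ell_n^\circ:\ell_n\in\Lambda_n\}$, for every $S$ with $|S|\le m$.

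This gives (H1) and (H2) with $D=1$. Their case $k=0$ gives (H0). Finally,
$$m(M-24q)\ge(M-24q)^2/q\ge2qN,$$
which is (A.2). Lemma B.1 proves Theorem 3.2. Theorem 2.2 is the case $q=1$, since the functional $\phi\mapsto\mathcal L\phi(x_n)$ is nonzero. The same is true for the operators (3.1). $\square$

### B.3. The proof of Theorem 2.3

The first lemma is a parameter count of the kind used by Sontag [26].

**Lemma B.2.** *Let $O\subset\mathbb R^d$ be open and connected, and let $g(x;\alpha)$ be real analytic on $O\times\mathbb R^p$. For almost every $X\in O^N$, the following holds for all $\alpha$ such that $g(\cdot\,;\alpha)$ is not constant: the lattice of integer relations among $g(x_1;\alpha),\dots,g(x_N;\alpha)$ has rank at most $p$.*

*Proof.* Fix $p+1$ independent integer relations. After row reduction and reordering, they read $\psi_l=0$ for $l=1,\dots,p+1$. Here $\psi_l$ is $g(x_l;\alpha)$ minus a rational combination of the values $g(x_n;\alpha)$ with $n>p+1$.

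Consider a solution $(\alpha,X)$ with $g(\cdot\,;\alpha)$ not constant. As a function of $x_l$, $\psi_l$ vanishes there to a finite order. So some derivative $\partial_{x_l}^{\mu_l}\psi_l$ vanishes there while its gradient in $x_l$ does not. These $p+1$ derivatives have independent differentials. The solutions therefore lie in countably many manifolds of dimension $Nd-1$, whose projections to $O^N$ are null sets. There are only countably many choices of relations. $\square$

Write $\mathcal L^\circ g=\mathcal Lg-g\,\mathcal L1$.

**Lemma B.3.** *For each of the three operators, $\mathcal L1\not\equiv0$. Moreover, $\mathcal L^\circ g\not\equiv0$ if $g$ is not constant and is either a linear function or a finite sum of plane waves with real frequencies.*

*Proof.* Put $\mathcal Ag=\nabla\cdot(c\eta^2\nabla g)$. Since $\eta$ vanishes on $\partial\Omega$,
$$\int_\Omega\mathcal Ag=0,\qquad\int_\Omega\bar g\,\mathcal Ag=-\int_\Omega c\eta^2|\nabla g|^2. \tag{B.1}$$

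In the elliptic case, $\int_\Omega\mathcal L1=2\int_{\partial\Omega}c>0$, and $\eta\mathcal L^\circ g=\mathcal Ag$. By (B.1), $\mathcal Ag=0$ only if $g$ is constant.

For (3.1), $\mathcal L1$ equals $s!\,\eta$ at $t=0$, and
$$\eta\mathcal L^\circ g=\begin{cases}t(\eta^2g_t-\mathcal Ag),&s=1,\\ 4t\eta^2g_t+t^2(\eta^2g_{tt}-\mathcal Ag),&s=2.\end{cases}$$
Suppose that this vanishes. It suffices to show that $g_t=0$, because the elliptic case then applies.

If $g=u_0t+u\cdot x$, then $u_0=0$. For $s=1$ this follows by integrating over $\Omega$, and for $s=2$ it follows from the coefficient of $t$.

Otherwise, write $g=\sum_\tau e^{\mathrm i\tau t}g_\tau(x)$ with distinct real $\tau$. For $s=1$ we get $\mathrm i\tau\eta^2g_\tau=\mathcal Ag_\tau$, and (B.1) gives $\tau g_\tau=0$. For $s=2$, the coefficient of $te^{\mathrm i\tau t}$ gives $\tau g_\tau=0$. $\square$

We now prove Theorem 2.3 for all three operators, writing $d$ for the input dimension. Take $q=1$. In case (a), take $m=m_0=d$ and $D=1$. In case (b), take $m=m_0=M$ and $D=d+2$. The assumptions on $M$ then give (A.2).

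For almost every $X$, the vectors $\pm x_n$ are distinct, and $(\mathcal L1)(x_n)\ne0$ for all $n$ by Lemma B.3. This gives (H0) in case (a), and in case (b) whenever $\delta>0$.

Let $U$ have dimension $k<m$. The real vectors in $U$ span a space of dimension at most $k$. So there is a nonzero real vector $u$, supported on the first $k+1$ coordinates, that is orthogonal to all of them. We scale $u$ so that one entry equals $1$, and put $g=u\cdot h$. This function is not constant; in case (b) this holds because the frequencies $\pm w_l$ are distinct.

The function $g$ belongs to one of finitely many fixed analytic families. The number of parameters of this family is $k$ in case (a), and $k+(k+1)(d+1)$ in case (b). In both cases it equals $p=D(k+1)-1$. Choose $X$ so that Lemma B.2 holds for all these families and for their images under $\mathcal L^\circ$. This choice does not depend on the first layer.

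Every vector of the lattice in (H1) is an integer relation among the values $g(x_n)$, so (H1) holds. Every index $n$ counted in (H2) satisfies $\mathcal L^\circ g(x_n)=0$. If there is such an index, then $\mathcal L^\circ g$ is not constant, by Lemma B.3. The equations for different $n$ are independent integer relations, so there are at most $p$ of them. This proves (H2), and Lemma B.1 completes the proof. $\square$

### B.4. The proof of Theorems 2.4 and 3.1

We have $W_3F+b_3K-Y=(W_3E+b_3K-Y)+W_3(F-E)$ and $\omega\ge1$. This gives $\widetilde{\mathcal J}\le2\widetilde{\mathcal J}_{\rm S}$. The equality at $E=F$ is clear. Let $X$ be as in Theorem 2.3(b). Then $\widetilde{\mathcal J}$ attains zero, and hence so does $\widetilde{\mathcal J}_{\rm S}$. Now consider a local minimizer $(\theta,V,E)$.

If $W_3=0$, the loss does not depend on $E$, so every nearby $E'$ also gives a local minimizer. The gradient in $W_3$ then gives $E'(b_3K-Y)^\top=0$ for all such $E'$. Hence $b_3K=Y$, and the loss is zero.

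If $W_3\ne0$, the loss is strictly convex in $E$, and its minimizer in $E$ depends continuously on $(\theta,V)$. Minimizing column by column gives
$$\min_E\widetilde{\mathcal J}_{\rm S}=\frac{\omega}{1+\omega}\,\widetilde{\mathcal J}. \tag{B.2}$$
So $(\theta,V)$ is a local minimizer of (B.2). If $\delta>0$, we fix the first layer, and Theorem 2.3(b) gives $\widetilde{\mathcal J}=0$.

Suppose that $\delta=0$ and $\widetilde{\mathcal J}>0$. Put $p_n=w_1\cdot x_n+(b_1)_1$. Move $(W_1,b_1)$ by $\varepsilon$ in a direction along which all the quantities $w_k$, $w_k\pm w_l$, $p_n$ and $p_n\pm p_{n'}$ have nonzero derivative, for $k\ne l$ and $n\ne n'$. Almost every direction has this property. For $n\neq n'$, each factor in
$$\sin p_n\pm\sin p_{n'}=2\sin\frac{p_n\pm p_{n'}}2\cos\frac{p_n\mp p_{n'}}2$$
vanishes to order at most one in $\varepsilon$. The same holds for $\sin p_n$, $w_k$ and $w_k\pm w_l$. So $\delta$ is at least a constant times $\varepsilon^2$ for small $\varepsilon>0$. The factor $\omega/(1+\omega)$ therefore decreases by at least a constant times $\varepsilon^{2/3}$, while $\widetilde{\mathcal J}$ changes by $O(\varepsilon)$. Thus (B.2) decreases, which is a contradiction. This proves Theorem 2.4.

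Sections B.2 and B.3 cover the operators (3.1), and the argument just given does not depend on the operator. This proves Theorem 3.1. $\square$

## Appendix C. The proof of Theorem 2.1

The construction resembles a prestress stable framework in rigidity theory [27]. Let $\Psi(\theta)=(\mathcal L\phi(x_n;\theta))_{n\le N}$. We will find $X$, $\theta^*$ and $r\in\mathbb R^N$ such that, at $\theta^*$,
$$r\cdot D\Psi=0,\qquad r\cdot D^2\Psi\ \text{ is positive definite on }\ker D\Psi. \tag{C.1}$$

**The network and the points.** For $c\equiv1$,
$$\mathcal L\phi=2d\phi+4x\cdot\nabla\phi+(|x|^2-1)\Delta\phi .$$
Index the neurons of both hidden layers by pairs $\alpha=(p,k)$, with $p\le d$ and $k\le50$. We call $p$ the *axis* of $\alpha$. After an affine change of parameters,
$$\phi=b_3+\sum_\alpha\lambda_\alpha\cos a_\alpha,\qquad a_\alpha=b_\alpha+\sum_\gamma W_{\alpha\gamma}\big(\cos(w_\gamma\cdot x+\beta_\gamma)-1\big).$$
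Fix positive numbers $t_1,\dots,t_{50}$ that are linearly independent over $\mathbb Q$. Define $\theta^*$ by $\lambda_\alpha=1$, $W=I$, $w_{(p,k)}=t_ke_p$ and $b_3=b_\alpha=\beta_\gamma=0$.

Restrict $\mathcal L\phi$ and its first two derivatives in $\theta$ at $\theta^*$ to the line $x=se_p$. The resulting functions lie in the span of a finite family, independent of $d$ and $p$, of functions of the form
$$s^je^{\mathrm i\tau s}\qquad\text{and}\qquad s^je^{\mathrm i\tau s}e^{\pm\mathrm i\cos t_ks},\qquad\tau\in\mathbb R. \tag{C.2}$$
The term $\lambda_\alpha\cos a_\alpha$ with $\alpha=(p,k)$ contributes only functions of the second type, with this $k$. All other terms contribute only functions of the first type.

By Borel's theorem [28], exponentials of entire functions with nonconstant pairwise differences are linearly independent over the polynomials. So the functions (C.2) are linearly independent. We take the family to be closed under conjugation, and let $C_0$ be its size. Choose $C_0$ values of $s$ in $(0,1)$ at which evaluation is injective on its span, and place collocation points at these values on each axis. Every coefficient of a function in the span is then a linear functional of its values at the collocation points.

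**The kernel of $D\Psi$.** Let $\dot\theta\in\ker D\Psi$ and $\alpha=(p,k)$. The first variation of $\lambda_\alpha\cos a_\alpha$ is $\operatorname{Re}(ue^{\mathrm ia})$, where $a=\cos(t_kx_p)-1$ and $u=\dot\lambda_\alpha+\mathrm i\dot a_\alpha$. On axis $p$,
$$\dot a_\alpha=\dot b_\alpha+A_\alpha(s)-(\dot w_\alpha\cdot e_p\,s+\dot\beta_\alpha)\sin t_ks,\qquad A_\alpha(s):=\sum_l\dot W_{\alpha,(p,l)}(\cos t_ls-1),$$
and $\Delta u$ differs from $u''$ by a constant. The coefficient of $e^{\mathrm ia}$ in the first variation of $\mathcal L\phi$ must vanish, so
$$(s^2-1)\big(\Delta u+2\mathrm ia'u'+(\mathrm ia''-a'^2)u\big)+4s(u'+\mathrm ia'u)+2du=0 .$$
Suppose that $u\not\equiv0$ on the axis, and let $\tau\ge0$ be its largest frequency. The term containing $a'^2u$ has the frequency $\tau+2t_k$, which no other term has. This is a contradiction, so $u\equiv0$. Hence, for every $\alpha=(p,k)$ and every $l$,
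$$\dot\lambda_\alpha=\dot b_\alpha=\dot\beta_\alpha=\dot w_\alpha\cdot e_p=\dot W_{\alpha,(p,l)}=0. \tag{C.3}$$

**The vector $r$.** On each axis, add the coefficients of $s^2\cos2t_ls$ for $l\le50$, and subtract the coefficient of $s^4$. The sum over all axes is a nonzero real linear functional of the collocation values, and this defines $r$. On axis $p$, only the neurons $\alpha=(p',k)$ with $p'\ne p$ can contribute to it.

In an arbitrary direction $\dot\theta$, the first variation of $\mathcal L(\lambda_\alpha\cos a_\alpha)$ on axis $p$ for such a neuron is
$$2d\dot\lambda_\alpha+(s^2-1)t_k^2(\dot b_\alpha+A_\alpha).$$
It contains neither $s^4$ nor a frequency $2t_l$. Hence $r\cdot D\Psi=0$.

Now let $\dot\theta$ satisfy (C.3), and put $\theta=\theta^*+\varepsilon\dot\theta$, $A=A_\alpha$ and $\zeta=\dot w_\alpha\cdot e_p$. On axis $p$, for a constant $\mu$,
$$\begin{aligned}a_\alpha&=\varepsilon A-\tfrac12\varepsilon^2\zeta^2s^2+O(\varepsilon^3),\\ \nabla a_\alpha&=\varepsilon(A'e_p-t_k\zeta s\,e_{p'})+O(\varepsilon^2),\\ \Delta a_\alpha&=-t_k^2+\varepsilon(A''+\mu)+O(\varepsilon^2).\end{aligned}$$
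Since $\Delta\cos a_\alpha=-\sin a_\alpha\,\Delta a_\alpha-\cos a_\alpha\,|\nabla a_\alpha|^2$, the coefficient of $\varepsilon^2$ in $\mathcal L\cos a_\alpha$ is
$$-dA^2-4sAA'-(s^2-1)\Big(\tfrac12(A^2)''+\mu A+\tfrac32t_k^2\zeta^2s^2\Big).$$
In this expression, $s^2\cos2t_ls$ has the coefficient $t_l^2\dot W_{\alpha,(p,l)}^2$, and $s^4$ has the coefficient $-\frac32t_k^2\zeta^2$. Therefore
$$\tfrac12\,r\cdot D^2\Psi[\dot\theta,\dot\theta]=\sum_p\ \sum_{\alpha=(p',k),\,p'\ne p}\Big(\sum_lt_l^2\dot W_{\alpha,(p,l)}^2+\tfrac32t_k^2(\dot w_\alpha\cdot e_p)^2\Big).$$
If this vanishes for some $\dot\theta\in\ker D\Psi$, then by (C.3) only $\dot b_3$ can be nonzero. The first variation is then $2d\dot b_3$, so $\dot\theta=0$. This proves (C.1).

**The valley.** Put $e(\theta)=\Psi(\theta)-\Psi(\theta^*)$. By (C.1), for some small $\varepsilon_0>0$ the function $|e|^2+2\varepsilon_0\,r\cdot e$ has zero gradient and a positive definite Hessian at $\theta^*$. So it is positive on $B\setminus\{\theta^*\}$ for a small closed ball $B$ centered at $\theta^*$. In particular, $e\ne0$ on $\partial B$. For $0<\varepsilon\le\varepsilon_0/2$ and $Y=\Psi(\theta^*)-\varepsilon r$, we have on $B$
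$$N\mathcal J=|e|^2+2\varepsilon\,r\cdot e+\varepsilon^2|r|^2\ge\tfrac12|e|^2+\varepsilon^2|r|^2,$$
with equality at $\theta^*$. Given $C$, a sufficiently small $\varepsilon$ therefore gives
$$\min_B\mathcal J>0,\qquad\min_{\partial B}\mathcal J>C\,\mathcal J(\theta^*). \tag{C.4}$$
These inequalities persist for all nearby data $(X,Y)$.

Let $\mathcal J_{\rm S}$ be any $C$-consistent model. The set $\{\mathcal J_{\rm S}\le\mathcal J(\theta^*)\}$ contains a point $(\theta^*,a)$, and by (C.4) it contains no point with $\theta\in\partial B$. The component of $(\theta^*,a)$ thus lies over $B$, and on it $\mathcal J_{\rm S}\ge C^{-1}\min_B\mathcal J>0$.

For the LySep loss of [6], take $B$ so small that $W_2$ and $W_3$ do not vanish on it. The coefficient vectors $K^{\rm e}$, $K_i^{\rm e}$ and $\hat K^{\rm e}$ of that paper are nonzero for our points. So every constraint is penalized with a weight that is bounded below on $B$. The auxiliary variables $a_1,a_2,d_{1i},d_{2i},q_i$ are then bounded, in this order, on the sublevel sets over $B$. The minimum over $\theta\in B$ is therefore attained. By (C.4), it is positive and is attained over the interior of $B$, so it is a local minimum.

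**The global minimum.** It remains to show that $\min\mathcal J=0$. For large $d$ we have $M(M/2-24)\ge2N$. By Section B.2 and Theorem A.1, there is a first layer for which the map $\Phi$ with $M/2$ neurons and $\lambda_j=1$ is open. By Sard's theorem, some $N\times N$ minor of its Jacobian is not identically zero. This minor is an entire function, so it is nonzero at some real weights. The outputs of the real networks with $M/2$ neurons in the second hidden layer therefore contain an open subset of $\mathbb R^N$. As in [16], differences of two such networks cover a neighborhood of zero, and scaling $W_3$ gives every $Y$. Hence $\min\mathcal J=\min\mathcal J_{\rm S}=0$, and the valley is spurious. $\square$
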